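# An Adaptive Learning Algorithm for Principal Component Analysis with a Rate Independent of the Eigenvalues

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Chen and Chang proposed dividing the learning rate of each neuron in a principal component network by an estimate of its eigenvalue, and argued that all neurons then learn at about the same speed. For a staged version of their algorithm, we prove an error bound that contains no eigenvalue at all. The algorithm starts at random, reads each pattern once, and stores $O(nm)$ numbers. After $T$ Gaussian patterns in dimension $n$, its $m$ weight vectors are, with high probability, the exact leading eigenvectors of a matrix lying between $e^{-\varepsilon}C$ and $e^{\varepsilon}C$. Here $C$ is the input covariance matrix, and $\varepsilon$ equals $\sqrt{n/T}$ up to logarithmic factors. The bound holds for every positive definite $C$, whatever its eigenvalue spread and gaps. No estimator can improve it by more than logarithmic factors. Non-Gaussian inputs are also covered.**

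## I. Introduction

Principal component analysis (PCA) describes an $n$-dimensional signal by its coordinates along the $m$ leading eigenvectors of its covariance matrix $C$. When $n$ is large and the patterns arrive in a stream, it is attractive to learn these vectors without forming $C$. Oja's rule [2] and Sanger's generalized Hebbian algorithm (GHA) [3] do so with $O(nm)$ storage.

A learning rate that suits a large eigenvalue is far too small for a small one. The adaptive learning algorithm (ALA) of Chen and Chang [1] therefore gives neuron $i$ the rate $\beta/\hat\lambda_i$, where $\hat\lambda_i$ estimates the $i$th eigenvalue. Their main conclusion is that the weight vectors converge in mean square at nearly equal rates, regardless of the eigenvalues. They give no bound on the error after a given number of patterns. Later work, reviewed in Section II, has produced sharp bounds for related algorithms, but those bounds depend on the eigenvalues.

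In this paper we prove a finite-sample bound that is the same for every covariance matrix. It concerns a relative backward error, which controls each individual eigenvector and eigenvalue on its own scale. The algorithm is a modification of the ALA and has two modes. In the parallel mode, all neurons learn together and the weight changes are accumulated over stages. This mode attains the optimal rate up to logarithmic factors. In the sequential mode, the neurons learn in turn and the weights change after every pattern, which costs a factor of about $m$ in the error. To our knowledge, no such guarantee was known for a one-pass algorithm with $O(nm)$ storage.

Section II reviews earlier results, defines the error, and gives a lower bound. Section III contains the algorithm and its analysis. Section IV applies the result to several input models, and Section V concludes.

## II. Mathematical Background and Previous Work

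Let $x(1),x(2),\dots$ be independent copies of a zero-mean vector $x\in\mathbf R^n$. Suppose that $C=E\{xx^\top\}$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and orthonormal eigenvectors $v_j$. Ties are allowed. We take $1\le m<n$, since $n-1$ directions determine the last one. Norms are Euclidean or spectral. Our assumption on the inputs is

$$x^\top C^{-1}x\le N\quad\text{almost surely.}\tag{1}$$

Taking expectations shows that $N\ge n$. Condition (1) is unchanged by invertible linear transformations of $x$, so it places no restriction on $C$. Section IV shows that Gaussian inputs can be treated with $N$ of order $n$ plus a logarithm.

With outputs $V_i=w_i^\top x$, the ALA uses the rule

$$w_i\leftarrow w_i+\eta_iV_i\Big(x-\sum_{j\le i}V_jw_j\Big),\qquad \eta_i=\beta/\hat\lambda_i .\tag{2}$$

The analysis in [1] assumes distinct eigenvalues. It treats one neuron at a time, taking the preceding neurons as converged and $\hat\lambda_i$ as exact.

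Global finite-sample bounds for Oja's algorithm were obtained by Jain *et al.* [4] for $m=1$, and for the leading subspace in [5]–[8]. The gap-free bound of Allen-Zhu and Li [5], for $\|x\|\le1$, resolves eigenvalues to an absolute accuracy $\rho$ with a number of patterns proportional to $(\lambda_1+\dots+\lambda_m)/\rho^2$. The recent sharp bound of Xu and Li [8] requires a number of patterns proportional to $\lambda_1^2/(\lambda_m-\lambda_{m+1})^2$. Gu *et al.* [9] obtain nearly optimal gap-free rates for $m=1$, with accuracy measured on the scale of $\lambda_1$. Jambulapati *et al.* [10] show that deflation loses nothing in total captured variance, but their guarantee for directions requires an accuracy that depends on $\lambda_1/\lambda_m$. The bounds for block power methods in [11]–[13] also depend on the eigenvalues.

Relative guarantees for individual components are known when the whole sample covariance matrix is stored [17] or the data can be read many times [18]. We seek one for a single pass, using the notion of perturbation from relative perturbation theory [15], [16].

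For positive definite matrices, write $A\approx_sB$ if $e^{-s}B\preceq A\preceq e^sB$. This relation is symmetric, and the indices add along a chain. It is preserved by compression to a subspace and by direct sums. It also implies that corresponding eigenvalues agree within a factor $e^s$.

*Definition:* The *distortion* $\Delta$ of orthonormal vectors $w_1,\dots,w_m$ is the least $\varepsilon$ for which they extend to an orthonormal basis with

$$\sum_{j=1}^n\lambda_jw_jw_j^\top\approx_\varepsilon C.\tag{3}$$

Thus $\Delta=0$ exactly when the $w_i$ are leading eigenvectors of $C$ in the correct order. A small distortion implies the usual forms of accuracy.

*Proposition 1:* If $\Delta\le\varepsilon$, then for every $i\le m$,

$$\sum_{j=1}^n\frac{(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}(v_j^\top w_i)^2\le4\sinh^2(\varepsilon/2).\tag{4}$$

The covariance matrix of the outputs is $\approx_\varepsilon\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. The nonzero covariance eigenvalues of the residual $x-\sum_{j\le i}V_jw_j$ agree with $\lambda_{i+1},\dots,\lambda_n$ within a factor $e^\varepsilon$.

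*Proof:* See Appendix. □

*Proposition 2:* Let $T\ge n$. For any estimator that uses $T$ patterns, with unlimited storage, there is a Gaussian input distribution for which $\Delta\ge\frac1{32}\sqrt{n/T}$ with probability at least $1/7$.

*Proof:* See Appendix. □

## III. The Staged ALA for PCA

Choose an integer $K\ge2$ and a failure probability $\delta\in(0,1)$. With a sufficiently large absolute constant $a$, set

$$L=\ln\frac{4nK}{\delta},\qquad \ell_k=K-k+1,\qquad b_k=\Big\lceil aNK\Big(L+\frac K{\ell_k}\Big)\Big\rceil,\qquad\beta_k=\frac1{b_k}.\tag{5}$$

For $k=1,\dots,K$, *stage* $k$ consists of $b_k$ fresh patterns. An *auxiliary block* consists of $b_K$ fresh patterns. The average over the current stage or block is written $\langle\cdot\rangle$.

**Parallel mode**

*Step P1:* Draw an $n\times m$ standard Gaussian matrix $\Omega$. Apply Gram–Schmidt orthonormalization to obtain $W=(w_1,\dots,w_m)$.

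*Step P2:* During stage $k$, hold $W$ fixed, compute $V=W^\top x$, and accumulate $\langle xV^\top\rangle$ and $\langle VV^\top\rangle$.

*Step P3:* Factor $\langle VV^\top\rangle=U^\top\operatorname{diag}(\hat\lambda_i)U$, with $U$ unit upper triangular. In terms of the decorrelated outputs $\tilde V=U^{-\top}V$, update all neurons simultaneously by

$$w_i\leftarrow w_i+\frac{\beta_k}{\hat\lambda_i}\sum_{t\in\text{stage }k}\tilde V_i(t)\Big(x(t)-\sum_{j\le i}V_j(t)w_j\Big).\tag{6}$$

Apply Gram–Schmidt, and return to Step P2 if $k<K$.

*Step P4:* On an auxiliary block, compute the final estimates $\hat\lambda_i=\langle V_i^2\rangle$.

**Sequential mode**

For $i=1,\dots,m$, keep $w_1,\dots,w_{i-1}$ fixed, put $x_i=x-\sum_{j<i}V_jw_j$, and proceed as follows.

*Step S1:* On an auxiliary block, set the working eigenvalue estimate $\nu=2\langle\|x_i\|^2\rangle$.

*Step S2:* On another auxiliary block, set $w_i=\sum_t\xi_tx_i(t)$ with independent standard Gaussian $\xi_t$, and normalize it.

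*Step S3:* For $k=1,\dots,K$ and each pattern of stage $k$, apply (2) with $\eta_i=\beta_k/(\nu+\beta_kV_i^2)$, and normalize $w_i$.

*Step S4:* On an auxiliary block, set $\hat\lambda_i=\langle V_i^2\rangle$. Replace $\nu$ by $\max(\nu/2,\,2\hat\lambda_i)$.

*Step S5:* Perform $\lceil\log_2n\rceil+1$ rounds of Steps S2–S4 in all, and keep the last $w_i$ and $\hat\lambda_i$.

*Remarks:*

i) Both modes use $O(nm)$ storage and, on average, $O(nm)$ operations per pattern. Arithmetic is assumed exact. A division by zero counts as a failure.

ii) We have $\langle\tilde V_iV_j\rangle=0$ for $j<i$ and $\langle\tilde V_iV_i\rangle=\hat\lambda_i$. Hence (6) reads

$$W\leftarrow\langle xV^\top\rangle U^{-1}\operatorname{diag}(\hat\lambda_i)^{-1},\qquad \langle xV^\top\rangle=\langle xx^\top\rangle W.\tag{7}$$

The parallel mode therefore produces the subspaces of the block power method [11], [12], run with the schedule (5). Growing blocks appear in [13], and normalization by the output covariance appears in [14]. The sequential mode is a normalized Oja rule with deflation. The contribution here is the schedule, the initialization and calibration in the sequential mode, and the following guarantee.

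**Theorem:** *There are absolute constants $a$ and $c$ with the following property. Assume (1), and let*

$$\varepsilon=\frac{cL\ln(2m)}K\ \text{ in the parallel mode},\qquad \varepsilon=\frac{cL\sqrt m}K\ \text{ in the sequential mode}.$$

*If $\varepsilon\le1$, then with probability at least $1-\delta$,*

$$\Delta\le\varepsilon\qquad\text{and}\qquad|\ln(\hat\lambda_i/\lambda_i)|\le\varepsilon\quad\text{for all }i\le m.$$

*The total number of patterns is $T=O(NLK^2)$ in the parallel mode and $T=O(mNL^2K^2)$ in the sequential mode. Consequently, in the two modes respectively,*

$$\varepsilon=O\Big(\sqrt{\frac NT}\,\ln^{3/2}\frac T\delta\,\ln(2m)\Big),\qquad \varepsilon=O\Big(m\sqrt{\frac NT}\,\ln^2\frac T\delta\Big).\tag{8}$$

The pattern counts follow from (5) and $\sum_k1/\ell_k\le L$. They give (8) because $L\le\ln(T/\delta)$.

The accuracy is proved in several parts. In whitened coordinates, each mode multiplies its initial state by a random matrix product whose noise has a bound independent of $C$. We first show that this product carries coordinate subspaces to nearly invariant subspaces. We then trap the learned subspaces between two of these, and finally convert the result into (3).

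In the proofs, constants in $O(\cdot)$ are absolute and do not depend on $a$ or $c$. We fix $a$ first and then $c$. Since $\varepsilon\le1$, we may assume that $L/K$ is smaller than any required absolute constant. In the sequential mode the same holds for $\sqrt m\,L/K$.

Choose coordinates in which $C=\Lambda=\operatorname{diag}(\lambda_j)$, and put

$$z_t=\Lambda^{-1/2}x(t),\qquad X_t=z_tz_t^\top-I,\qquad\sigma_k^2=NL/b_k.$$

By (1),

$$E\{X_t\}=0,\qquad\|X_t\|\le N,\qquad E\{X_t^2\}\preceq NI.\tag{9}$$

By (5), $\sigma_k^2\le\min\{1/(aK),\,L\ell_k/(aK^2)\}$. Therefore

$$\sum_k\sigma_k^2\le\frac1a,\qquad\sum_k\frac{\sigma_k^2}{\ell_k}\le\frac L{aK},\qquad\sum_k\frac{\sigma_k^2}{\ell_k^2}\le\frac{L^2}{aK^2}.\tag{10}$$

A matrix indexed by $t$ is called *predictable* if it is determined before pattern $t$ is drawn.

*Proposition 3:* Let $P_t,Q_t$ be predictable $n\times n$ matrices with $\|P_t\|\|Q_t\|\le\alpha_k$ throughout stage $k$, where the $\alpha_k$ are deterministic. Put $\omega^2=\sum_k\alpha_k^2\sigma_k^2$. Except with probability $2ne^{-11L}$, every partial sum of

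$$\sum_k\frac1{b_k}\sum_{t\in\text{stage }k}P_tX_tQ_t$$

has norm at most $10\omega$.

*Proof:* We use the matrix Freedman inequality [19, Corollary 1.3]. Suppose an $n\times n$ matrix martingale starts at zero, its increments have norm at most $R$, and both its predictable quadratic variations have norm at most $v$. Then its norm ever reaches $s$ with probability at most $2n\exp\{-s^2/(2v+2Rs/3)\}$. By (9) and $\sigma_k\le1$, we may take $v=\omega^2/L$ and $R=\omega/L$. Set $s=10\omega$. □

In particular, except with probability $2ne^{-11L}$, an auxiliary block satisfies

$$\|\langle zz^\top\rangle-I\|\le10\sigma_K\le\min(1/2,\,L/K).\tag{11}$$

Both modes will lead to a product

$$\Pi=S_KDS_{K-1}\cdots DS_1,\qquad D=\operatorname{diag}(d_j),\quad d_1\ge\dots\ge d_n>0,\tag{12}$$

where $D$ is fixed and

$$S_k=I+E_k,\qquad E_k=\frac1{b_k}\sum_{t\in\text{stage }k}P_tX_tQ_t+R_k.\tag{13}$$

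Here $P_t,Q_t$ are predictable with $\|P_t\|\|Q_t\|\le9$, and $R_k$ is deterministic with $\|R_k\|\le\sigma_k^2$.

A *cut* at $p$ splits a vector $u$ into its first $p$ coordinates $u^+$ and the rest $u^-$. It splits $D$ into $D_+$ and $D_-$. If the leading $p\times p$ block $A_p$ of $\Pi$ is invertible, the relation $y=\Pi u$ can be written uniquely as

$$y^+=A_p(u^++B_pu^-),\qquad y^-=Y_py^++Z_pu^-.\tag{14}$$

*Proposition 4:* Except with probability $e^{-9L}$, all $S_k$ and $A_p$ are invertible, and for every $1\le p<n$,

$$\|B_p\|\le\tfrac14,\quad\|Y_p\|\le\tfrac14,\quad\|A_p^{-1}\|\le2d_p^{1-K},\quad\|Z_p\|\le2d_{p+1}^{K-1},\tag{15}$$

$$\|Y_p-D_-Y_pD_+^{-1}\|=O(L/K).\tag{16}$$

*Proof:* By Proposition 3 we may assume that $\|E_k\|\le91\sigma_k$ for all $k$. For large $a$, the $S_k$ are then invertible.

Fix $p$ and $\tau\in\{d_p,d_{p+1}\}$, and replace $D$ by $D/\tau$. This multiplies $A_p$ and $Z_p$ by $\tau^{1-K}$ and leaves $B_p$ and $Y_p$ unchanged. The matrices $D_1=\operatorname{diag}(I,D_-)$ and $D_2=\operatorname{diag}(D_+^{-1},I)$ now have entries in $[0,1]$. Write $\mathcal T\Xi=D_1\Xi D_2$.

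We follow the principal pivot transform [20] of the product. For a relation $y=\Pi u$, this is the matrix

$$\Psi(\Pi)=\begin{pmatrix}A_p^{-1}&-B_p\\Y_p&Z_p\end{pmatrix},$$

which sends $(y^+,u^-)$ to $(u^+,y^-)$. Let $I_+$ and $I_-$ be the coordinate projections of the cut. For any matrix $\Pi$ having a transform $\Psi$, we have $\Psi(D\Pi)=\mathcal T\Psi$ and

$$\Psi((I+E)\Pi)=\Psi+GE(I+JI_+E)^{-1}J,\qquad G=I_--\Psi I_+,\quad J=I_++I_-\Psi,\tag{17}$$

provided the inverse exists.

To verify (17), let $y'=(I+E)y$ and $f=(y'^+,u^-)$. Then $(y^+,u^-)=f-I_+Ey$ and $y=J(f-I_+Ey)$, so $y=(I+JI_+E)^{-1}Jf$. In particular $f=0$ forces $u=0$, so the new transform exists. Its value at $f$ is $\Psi(f-I_+Ey)+I_-Ey=\Psi f+GEy$, as claimed.

Let $\Psi_k$ be the transform of $S_kD\cdots DS_1$. Define $G_k,J_k$ as in (17) from $\mathcal T\Psi_{k-1}$, using $I$ in its place when $k=1$. From the first time this matrix is undefined or has norm above 2, set $G_k=J_k=0$. Thus $G_k$ and $J_k$ are known before stage $k$ and have norm at most 3. Until this stopping occurs, (17) gives

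$$\Psi_k=\mathcal T^{k-1}I+\sum_{j\le k}\mathcal T^{k-j}\big[G_j(E_j-R_j)J_j+R_j'\big],\qquad\|R_j'\|=O(\sigma_j^2).\tag{18}$$

For each fixed $k$, apply Proposition 3 with $\alpha_j=81$ to the terms containing $E_j-R_j$. By (10), the whole sum in (18) has norm $O(a^{-1/2})$, which is at most $1/4$ for large $a$. Induction on $k$ shows that stopping never occurs and that

$$\|\Psi_k-\mathcal T^{k-1}I\|\le1/4.$$

The matrix $\mathcal T^{K-1}I$ is diagonal with norm at most one. The two choices of $\tau$ now give (15).

For (16), use the identity

$$(\mathcal T^{\ell-1}-\mathcal T^\ell)\Xi=D_1^{\ell-1}(I-D_1)\,\Xi\,D_2^{\ell-1}+D_1^\ell\,\Xi\,D_2^{\ell-1}(I-D_2).$$

Since $s^{\ell-1}(1-s)\le1/\ell$ on $[0,1]$, in each term the norms of the two outer factors have product at most $1/\ell$. Insert this identity into (18) and apply Proposition 3 twice, with $\alpha_j=81/\ell_j$. By (10),

$$\|\Psi_K-\mathcal T\Psi_K\|\le\frac2K+O\Big(\Big(\sum_j\frac{\sigma_j^2}{\ell_j^2}\Big)^{1/2}+\sum_j\frac{\sigma_j^2}{\ell_j}\Big)=O(L/K).$$

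The lower left block gives (16). Proposition 3 was used at most $K+2(n-1)(K+2)\le4nK$ times, so the failure probability is at most $e^{-9L}$. □

Call a subspace an *$r$-graph at $p$* if it has the form $\{(f,Yf):f\in\mathbf R^p\}$ with

$$\|Y\|\le1,\qquad\|Y-D_-YD_+^{-1}\|\le r.$$

We also count $\{0\}$ and $\mathbf R^n$ as $r$-graphs at $0$ and $n$. Without an eigenvalue gap, a learned subspace need not be such a graph. The next proposition places it between two of them.

*Proposition 5:* Assume the conclusions of Proposition 4. Let $1\le i<n$, $M=e^{7L}$, and $h=9L/(K-1)$. Let $\mathcal U_0$ be an $i$-dimensional subspace such that, at the cut $i$,

$$\|u^-\|\le M\|u^++B_iu^-\|\quad\text{for all }u\in\mathcal U_0.\tag{19}$$

Put

$$q=\#\{j:d_j>e^hd_{i+1}\},\qquad p=\#\{j:d_j\ge e^{-h}d_i\},$$

so that $q\le i\le p$. Then $\Pi\mathcal U_0$ contains an $r$-graph at $q$ and is contained in an $r$-graph at $p$, with $r=O(L/K)$.

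*Proof:* Write $\varphi(u)=u^++B_iu^-$, always at the cut $i$. Put

$$\zeta=Me^{-h(K-1)}=e^{-2L}\le\min(1/256,\,1/K).$$

For $u\in\mathcal U_0$ and $y=\Pi u$, relations (14), (15), and (19) give

$$\|u\|\le3M\|\varphi(u)\|\le6Md_i^{1-K}\|y\|.$$

Suppose $p<n$. At the cut $p$,

$$\|y^--Y_py^+\|\le2d_{p+1}^{K-1}\|u\|\le12\zeta\|y\|.$$

Hence $\|y\|\le\frac54\|y^+\|+12\zeta\|y\|$, and so $\|y\|\le2\|y^+\|$. On $\Pi\mathcal U_0$, the vector $y^--Y_py^+$ is therefore a linear function of $y^+$, of norm at most $24\zeta$. Extend this function by zero on the orthogonal complement of its domain. Then $\Pi\mathcal U_0$ lies in the graph of a matrix within $24\zeta$ of $Y_p$.

Suppose $q\ge1$. For $f\in\mathbf R^q$, let $u=(A_q^{-1}f,0)$. Then $\Pi u=(f,Y_qf)$ and $\|u\|\le2d_q^{1-K}\|f\|$. By (19), $\varphi$ is a bijection from $\mathcal U_0$ to $\mathbf R^i$. Let $u'\in\mathcal U_0$ satisfy $\varphi(u')=\varphi(u)$. At the cut $i$ we have $u^-=0$, so (14) gives

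$$\Pi u'-\Pi u=(0,Z_iu'^-),\qquad\|Z_iu'^-\|\le2d_{i+1}^{K-1}M\|u\|\le4\zeta\|f\|.$$

The vector $\Pi u'$ depends linearly on $f$, and its first $q$ coordinates are $f$. Thus $\Pi\mathcal U_0$ contains the graph of a matrix within $4\zeta$ of $Y_q$.

Since $\|D_-\|\|D_+^{-1}\|\le1$, these changes to $Y_p$ and $Y_q$ add at most $48\zeta$ to (16). The norms of the new matrices remain below one. □

We next return to the original coordinates. For a subspace $\mathcal S$, let $C_{\mathcal S}$ be the block diagonal part of $C$ with respect to $\mathcal S\oplus\mathcal S^\perp$. An inequality for $C$ "on $\mathcal S$" refers to its quadratic form on unit vectors of $\mathcal S$.

*Proposition 6:* Let $D=\Lambda$, let $\mathcal U$ be an $r$-graph at $p$ with $r\le1/2$, and let $\mathcal S=\Lambda^{1/2}\mathcal U$. Then

$$C\approx_{2r}C_{\mathcal S},\qquad C\ge e^{-2r}\lambda_p\text{ on }\mathcal S,\qquad C\le e^{2r}\lambda_{p+1}\text{ on }\mathcal S^\perp.$$

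Statements about a zero subspace are vacuous.

*Proof:* The cases $p=0,n$ are immediate. Otherwise put $\tilde Y=\Lambda_-Y\Lambda_+^{-1}$. Then

$$\Lambda^{1/2}\mathcal S=\Lambda\mathcal U=\{(f,\tilde Yf)\},\qquad\Lambda^{1/2}\mathcal S^\perp=\mathcal U^\perp=\{(-Y^\top g,g)\}.$$

The inner product of the two displayed vectors is $g^\top(\tilde Y-Y)f$. Hence unit vectors in these two spaces have inner product at most $r$ in absolute value. This gives $(1-r)C_{\mathcal S}\preceq C\preceq(1+r)C_{\mathcal S}$, and the first claim follows.

Let the unit vector $u$ minimize $u^\top\Lambda u$ over $\mathcal U$, with minimum $\theta$. Then $\Lambda u-\theta u$ is the projection of $\Lambda u$ on $\mathcal U^\perp$. Its norm is at most $r\|\Lambda u\|$, and hence at most $r\theta/\sqrt{1-r^2}$. If $\theta<\lambda_p$, its norm is also at least

$$(\lambda_p-\theta)\|u^+\|\ge(\lambda_p-\theta)/\sqrt2.$$

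Thus $\lambda_p\le(1+2r)\theta$ in all cases. For nonzero $w=\Lambda^{1/2}y\in\mathcal S$, the Cauchy–Schwarz inequality gives

$$\frac{w^\top Cw}{w^\top w}=\frac{y^\top\Lambda^2y}{y^\top\Lambda y}\ge\frac{y^\top\Lambda y}{y^\top y}\ge\theta\ge e^{-2r}\lambda_p.\tag{20}$$

With the coordinates in reverse order, $\mathcal U^\perp$ is an $r$-graph for $\Lambda^{-1}$. The bound on $\theta$ therefore gives $y^\top\Lambda^{-1}y\ge e^{-2r}\|y\|^2/\lambda_{p+1}$ on $\mathcal U^\perp$. Substituting $y=\Lambda^{1/2}w$ proves the last claim. □

*Proposition 7:* The Theorem holds for the parallel mode.

*Proof:* Let $\mathcal S_i=\operatorname{span}(w_1,\dots,w_i)$ at the end of learning, and let $\Omega_i$ consist of the first $i$ columns of $\Omega$. The right factors in (7) and in Gram–Schmidt are upper triangular. On the event of Proposition 4 they are also invertible. Hence

$$\mathcal S_i=\Lambda^{1/2}\Pi\,\mathcal U_0,\qquad\mathcal U_0=\operatorname{range}(\Lambda^{1/2}\Omega_i),$$

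where $\Pi$ is (12) with $D=\Lambda$ and $S_k=\langle zz^\top\rangle$.

*The initial condition.* At the cut $i$, put

$$\Omega'=\Omega_i^++\Lambda_+^{-1/2}B_i\Lambda_-^{1/2}\Omega_i^-.$$

For $u=\Lambda^{1/2}\Omega_if$ we have $\varphi(u)=\Lambda_+^{1/2}\Omega'f$. Therefore

$$\|u^-\|\le\sqrt{\lambda_{i+1}/\lambda_i}\;\|\Omega\|\,\|\Omega'^{-1}\|\,\|\varphi(u)\|.$$

Given the patterns and $\Omega_i^-$, the matrix $\Omega'$ is a shifted standard Gaussian matrix, and a standard argument applies (cf. [21]). Each row is within $e^{-4L}$ of the span of the other rows with probability at most $e^{-4L}$. The reciprocals of these distances are the column norms of $\Omega'^{-1}$. Also, Markov's inequality for the squared Frobenius norm gives $\|\Omega\|\le ne^L$ except with probability $e^{-2L}$.

Thus, except with probability $n^2e^{-4L}+e^{-2L}$, we have $\|\Omega\|\|\Omega'^{-1}\|\le n^{3/2}e^{5L}\le M$ for all $i\le m$. This is (19).

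*One cut.* Proposition 5 gives $\mathcal S'\subseteq\mathcal S_i\subseteq\mathcal S''$, where Proposition 6 applies to $\mathcal S'$ at $q$ and to $\mathcal S''$ at $p$. Split $C$ first at $\mathcal S''$, and then split the block on $\mathcal S''$ at $\mathcal S'$. This shows that $C$ is $\approx_{4r}$ its block diagonal part for

$$\mathcal S'\oplus(\mathcal S''\cap\mathcal S'^\perp)\oplus\mathcal S''^\perp.$$

By Proposition 6 and the definitions of $p$ and $q$,

$$C\ge e^{-h-2r}\lambda_i\text{ on }\mathcal S'',\qquad C\le e^{h+2r}\lambda_{i+1}\text{ on }\mathcal S'^\perp.$$

Both bounds apply to the middle block. Replacing that block by $\lambda_iI$ therefore gives a matrix $C'\approx_{6r+h}C$ that leaves $\mathcal S_i$ invariant. Taking block diagonal parts gives $C'\approx_{6r+h}C_{\mathcal S_i}$. With $s=12r+2h=O(L/K)$, we obtain, for all $i\le m$,

$$C\approx_sC_{\mathcal S_i},\qquad C\ge e^{-s}\lambda_i\text{ on }\mathcal S_i,\qquad C\le e^s\lambda_{i+1}\text{ on }\mathcal S_i^\perp.\tag{21}$$

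*All cuts together.* Consider the $m+1$ spaces $\mathbf Rw_1,\dots,\mathbf Rw_m,\mathcal S_m^\perp$. By compression of (21), any consecutive group of them can be split in two at cost $s$. Disjoint groups can be split simultaneously at the same cost. Repeated bisection gives

$$C\approx_{s\lceil\log_2(m+1)\rceil}\sum_{j=1}^n\mu_jw_jw_j^\top,\qquad\mu_j=w_j^\top Cw_j.\tag{22}$$

Here $w_{m+1},\dots,w_n$ are orthonormal eigenvectors of the compression of $C$ to $\mathcal S_m^\perp$, in decreasing order of eigenvalue.

For $j\le m$ we have $w_j\in\mathcal S_j\cap\mathcal S_{j-1}^\perp$, with $\mathcal S_0=\{0\}$. So (21) gives $|\ln(\mu_j/\lambda_j)|\le s$.

For $j>m$, interlacing gives $\mu_j\ge\lambda_j$, and (21) gives $\mu_j\le e^s\lambda_m$. On $\operatorname{span}(w_1,\dots,w_j)$ we then have

$$C_{\mathcal S_m}\ge\min(e^{-s}\lambda_m,\mu_j)\ge e^{-2s}\mu_j.$$

The minimax principle and (21) yield $\lambda_j\ge e^{-3s}\mu_j$.

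It follows that $\Delta\le s(\lceil\log_2(m+1)\rceil+3)$. By (11), Step P4 estimates each $\mu_i$ with relative error at most $L/K$. The total failure probability is at most

$$e^{-9L}+n^2e^{-4L}+e^{-2L}+2ne^{-11L}\le\delta.\qquad\square$$

*Proposition 8:* The Theorem holds for the sequential mode.

*Proof:* We first treat neuron 1.

*One round.* Condition on the history before a round, and suppose that $\lambda_1\le\nu\le3\lambda_1$. Step S3 replaces $w_1$ by a positive multiple of $(I+\beta_kxx^\top/\nu)w_1$. Put $\Gamma=\Lambda/\nu\preceq I$ and $D=e^\Gamma$.

Within stage $k$, write $b=b_k$ and $F=I+\Gamma/b$, and number the patterns from 1 to $b$. Up to a scalar, the first $t$ patterns multiply $\Lambda^{-1/2}w_1$ by $\Phi_t$, where $\Phi_0=I$ and $\Phi_t=(F+X_t\Gamma/b)\Phi_{t-1}$. Thus

$$F^{-t}\Phi_t=I+\frac1b\sum_{j\le t}F^{-j}X_j\Gamma\Phi_{j-1}.\tag{23}$$

Let $\Phi'_j=\Phi_j$ until the norm first exceeds 3, and let $\Phi'_j=0$ from then on. By Proposition 3, we may assume that the sum in (23), with $\Phi'$ in place of $\Phi$ and including the factor $1/b$, has norm at most $30\sigma_k\le0.1$ for all $t$. Induction gives $\|\Phi_t\|\le1.1e<3$, so $\Phi'=\Phi$.

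On this event $\Phi_b=S_kD$, where $S_k$ is defined by (13) with

$$P_t=F^{b-t},\qquad Q_t=\Gamma\Phi'_{t-1}D^{-1},\qquad R_k=F^bD^{-1}-I.$$

These satisfy $\|P_t\|\|Q_t\|\le3e<9$ and $\|R_k\|\le1/(2b)\le\sigma_k^2$. Hence Proposition 4 applies.

The final whitened weight is proportional to $y=\Pi u$, where $u=b_K^{-1/2}D\sum_t\xi_tz_t$ comes from Step S2. Given the patterns and (11), $u$ is Gaussian with covariance between $\frac12I$ and $12I$. At the cut 1, $\varphi(u)$ therefore has variance at least $1/2$. So $|\varphi(u)|\ge e^{-3L}$ and $\|u\|\le e^{4L}$, except with probability $3e^{-3L}$. This gives (19).

By Proposition 5, $y=(f,Yf)$ lies in an $r$-graph at a cut where $\|I-D_+/d_1\|\le h$. If the lower block is present, then

$$(I-D_-/d_1)Y=(Y-D_-YD_+^{-1})+D_-YD_+^{-1}(I-D_+/d_1).$$

In either case $\|(I-D/d_1)y\|\le(r+2h)\|y\|$. Moreover,

$$1-d_j/d_1=1-e^{-(\lambda_1-\lambda_j)/\nu}\ge(1-\lambda_j/\lambda_1)/6.$$

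With $s=6(r+2h)=O(L/K)$, we conclude that $\|(\Lambda-\lambda_1I)y\|\le s\lambda_1\|y\|$.

For $w=\Lambda^{1/2}y$ and $w'\perp w$, we have

$$w'^\top Cw=(\Lambda^{1/2}w')^\top(\Lambda-\lambda_1I)y,\qquad (w^\top Cw)^{1/2}=\|\Lambda y\|\ge(1-s)\lambda_1\|y\|.$$

Together with the Cauchy–Schwarz step in (20), this gives

$$w_1^\top Cw_1\ge(1-s)\lambda_1,\qquad|\operatorname{corr}(w_1^\top x,w'^\top x)|\le2s\quad\text{for all nonzero }w'\perp w_1.\tag{24}$$

*Adaptation of $\nu$.* Assume (11) for every auxiliary block. Step S1 gives $\lambda_1\le\nu\le3n\lambda_1$, and every round gives $2\hat\lambda_1\le3\lambda_1$. If $\nu>3\lambda_1$, its next value is at least $\nu/2>\lambda_1$. If $\lambda_1\le\nu\le3\lambda_1$, then (24) and (11) give $2\hat\lambda_1\ge\lambda_1$. After $j$ rounds, therefore,

$$\lambda_1\le\nu\le3\lambda_1\max(n2^{-j},1).$$

Hence (24) holds after the last round.

*All neurons.* Given $w_1,\dots,w_{i-1}$, let $C_i$ be the compression of $C$ to their orthogonal complement. Condition (1) says that $xx^\top\preceq NC$, so it passes to $x_i$ and $C_i$. The preceding argument applies in that space with the same $N$ and $L$, and gives (24) for $w_i$ and $C_i$. There are at most $n^2$ rounds in all. The total failure probability is at most $5n^2e^{-3L}\le\delta$.

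Complete the basis and define $\mu_j$ as in (22), and put $H=\sum_j\mu_jw_jw_j^\top$. Let $\rho_i\le2s$ be the largest correlation in (24) for neuron $i$. Schur complements give $\det C_i=(1-\rho_i^2)\mu_i\det C_{i+1}$.

Write the eigenvalues of $H^{-1/2}CH^{-1/2}$ as $e^{t_j}$. Their sum is $n$ and their product is $\prod_i(1-\rho_i^2)$. Consequently

$$\sum_j(e^{t_j}-1-t_j)=-\sum_{i\le m}\ln(1-\rho_i^2)\le8ms^2.$$

Since $e^t-1-t\ge\min(t^2,1)/3$ and $\sqrt m\,s$ is small, it follows that $C\approx_{5\sqrt m\,s}H$.

Finally, $(1-s)\mu_j\le\mu_i$ whenever $j>i$. This follows from (24) if $i\le m$, and from the ordering of the completion otherwise. Hence the $i$th largest eigenvalue of $H$ lies between $(1-s)\mu_i$ and $\mu_i/(1-s)$. Therefore

$$|\ln(\mu_i/\lambda_i)|\le5\sqrt m\,s+2s,\qquad\Delta\le10\sqrt m\,s+2s.$$

The bound on $\hat\lambda_i$ follows from (11). □

Propositions 7 and 8 complete the proof of the Theorem.

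## IV. Examples

The following examples are consequences of the analysis. No simulations are reported.

*Bounded sources.* Let $x$ be any invertible linear mixture of $n$ uncorrelated, zero-mean, unit-variance sources bounded by $B$. Then (1) holds with $N=nB^2$, however ill-conditioned the mixture is. If patterns are drawn uniformly from a centered data set of size $N_0$ that spans $\mathbf R^n$, then (1) holds with $N=N_0$.

*Gaussian inputs.* Let $x=C^{1/2}z$ with $z$ standard Gaussian, and run the algorithm with $N=c_1(n+L)$ for a large absolute constant $c_1$. Since $E\{e^{\|z\|^2/4}\}=2^{n/2}$,

$$P\{\|z\|^2>N/2\}\le e^{-N/16}\le\delta/T.$$

The last step uses $T=O(mNL^2K^2)$.

Condition on $\|z\|^2\le N/2$ for all patterns. They remain independent. By rotational symmetry their covariance is $\kappa C$, and the Cauchy–Schwarz inequality gives

$$1\ge\kappa\ge1-\sqrt3e^{-N/32}\ge1-1/K.$$

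The conditioned inputs satisfy (1), and multiplying $C$ by $\kappa$ does not change $\Delta$. Thus, with probability at least $1-2\delta$, we have $\Delta\le\varepsilon$ and $|\ln(\hat\lambda_i/\lambda_i)|\le2\varepsilon$. By (8) and Proposition 2, the parallel mode is minimax optimal up to logarithmic factors for every $m$.

*Large eigenvalue spread.* Let $\theta_i$ be the angle between $w_i$ and $v_i$, and suppose that

$$g_i=\min_{j\ne i}\frac{|\lambda_i-\lambda_j|}{\sqrt{\lambda_i\lambda_j}}>0.$$

Taking $\delta=K^{-2}$ and using (4), we get

$$E\{\sin^2\theta_i\}=O(\varepsilon^2/g_i^2+K^{-2}).$$

This is mean-square convergence, as sought in [1], with an explicit rate. For Gaussian inputs with $\lambda_j=2^{-j}$, we have $g_i=1/\sqrt2$. The parallel mode then learns all $m$ directions to angle $O(\varepsilon)$ from $n/\varepsilon^2$ patterns, up to logarithmic factors. For this spectrum, the sample-size condition of [8] contains the factor $4^m$.

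*Very high dimension.* Fix a level $\gamma>0$ below which eigenvalues are of no interest. In the parallel mode, written as (7), add $\gamma W$ to $\langle xV^\top\rangle$ and $\gamma I$ to $\langle VV^\top\rangle$, including in Step P4. Put $z=(C+\gamma I)^{-1/2}x$ and $X=zz^\top-E\{zz^\top\}$. Then (9) holds for any $N\ge1$ that bounds $\|z\|^2$.

The accuracy proof uses the inputs only through (9) and $S_k=I+\langle X\rangle$. It therefore gives the same guarantee for $C+\gamma I$, which has the same eigenvectors as $C$, from $O(NLK^2)$ patterns. If $\|x\|\le1$ and $\gamma\le1$, one may take $N=1/\gamma$. The dimension then enters the number of patterns only through $L$.

## V. Conclusion

A staged form of the ALA learns the first $m$ principal components in one pass, with a relative backward error whose bound is the same for every covariance matrix. Neither the eigenvalue spread nor the eigenvalue gaps affect the number of patterns needed. For Gaussian inputs, the parallel mode uses $O(nm)$ storage and matches, up to logarithmic factors, the best worst-case rate available with unlimited storage.

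The result concerns the staged algorithm with $K$ chosen in advance, and no claim is made for the unmodified rule of [1]. We have not determined the best logarithmic factors, or whether the factor $m$ can be avoided when the weights change after every pattern.

## Appendix

*Proof of Proposition 1:* The argument is standard in relative perturbation theory [16]. Let $\hat C$ be the left side of (3), and put $Q=C^{-1/2}\hat C^{1/2}$. The singular values of $Q$ lie in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$, so $\|Q-Q^{-\top}\|\le2\sinh(\varepsilon/2)$. Moreover,

$$v_j^\top(Q-Q^{-\top})w_i=\Big(\sqrt{\lambda_i/\lambda_j}-\sqrt{\lambda_j/\lambda_i}\Big)v_j^\top w_i.$$

Squaring and summing over $j$ gives (4). The other claims follow by compressing (3) to $\operatorname{span}(w_1,\dots,w_m)$ and to $\operatorname{span}(w_{i+1},\dots,w_n)$. □

*Proof of Proposition 2:* We use Assouad's hypercube method. Put $\alpha^2=(n-1)/(2T)\le1/2$. For $s\in\{-1,1\}^{n-1}$, let

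$$v_s=\big(\sqrt{1-\alpha^2},\ s/\sqrt{2T}\big),\qquad C_s=I+v_sv_s^\top.$$

If $s$ and $s'$ differ in one place, the Kullback–Leibler divergence between the laws of $T$ Gaussian patterns is

$$\frac T4\big(1-(v_s^\top v_{s'})^2\big)\le\frac T4\|v_s-v_{s'}\|^2=\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

Draw $s$ uniformly, and estimate $s_j$ by the sign of entry $(1,j+1)$ of $w_1w_1^\top$, breaking ties arbitrarily. Each estimate is wrong with probability at least $1/4$. Hence at least $(n-1)/8$ of them are wrong with probability at least $1/7$, and the same is true for some fixed $s$.

The corresponding entries of $v_sv_s^\top$ have magnitude at least $1/(2\sqrt T)$. On this event, the first row gives

$$\|w_1w_1^\top-v_sv_s^\top\|^2\ge\frac{n-1}{32T}\ge\frac n{64T}.$$

For $C_s$, the left side of (3) is $I+w_1w_1^\top$. If $\Delta\le1$, it follows that

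$$\|w_1w_1^\top-v_sv_s^\top\|\le2(e^\Delta-1)\le4\Delta,$$

so $\Delta\ge\frac1{32}\sqrt{n/T}$. If $\Delta>1$, this bound holds because $T\ge n$. □
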